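\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathsf X}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\rr}{\mathfrak r}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\step}[1]{\medskip\noindent\textit{\underline{#1}}}

\title{Trajectory Markovization Removes Compounding Error\\ from Learned Transition Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned transition kernel with one-step error $\eps$ can be wrong by $H\eps$ after $H$
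steps. This paper shows that a single observed trajectory removes this compounding,
whichever method produced the model. Given the model and $n$ consecutive states, we
construct a valid Markov kernel whose $m$-step transition laws have total-variation error
$O(\eps+R\sqrt{H/n})$ for all $m\le H$. The constant is universal. The quantity $R$ is the
mass of any measure that bounds the rows of the model, or those of the true kernel, and it
need not be known. Errors are averaged over the region that the trajectory visits. The
chain need not be mixing, stationary, reversible, or smooth. If it does mix within $H$
steps, the same bound holds at every horizon and for the invariant law. Matching lower
bounds show that the best attainable error is of order
$\min\{1,H\eps,\eps+R\sqrt{H/n}\}$ from a trajectory, but of order $\min\{1,H\eps\}$ from
any number of independent transition pairs. For $\beta$-H\"older transition densities in
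dimension $d$, the minimax rate for learning the dynamics up to horizon $H$ is
$n^{-\beta/(2\beta+2d)}+\sqrt{H/n}$.
\end{abstract}

\section{Introduction}

A transition model is usually fitted one step at a time and then run for many steps. The
quantities of interest are its long-range transition probabilities, occupation measures,
and equilibrium. Statistical theory controls the first step, and perturbation theory
carries that control forward at a price. A total-variation error $\eps$ becomes $H\eps$ at
horizon $H$, and becomes $\eps$ times the mixing time at equilibrium
\citep{mitrophanov2005}. If the one-step Kullback--Leibler error is $\eps^2$, the chain
rule improves $H\eps$ to $\sqrt H\eps$. In either case the horizon multiplies the error of
the learner, which is large when the model class is rich or misspecified.

\citet{xu2026} develops this route in full for contrastive learning. A contrastive score is
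converted to a valid kernel by a Markovization map, and its excess risk is transferred to
the dynamics with a factor linear in the horizon. The transfer requires coverage of every
intermediate marginal. Trajectory data must be stationary and mixing, and are thinned to
resemble independent pairs. Full trajectories, nonstationary starts, unbounded densities,
and guarantees beyond a finite horizon are left open. Behind these questions is a more
basic one: must the error of a learned kernel compound at all?

We show that it need not. Any model can be combined with one trajectory of length $n$ to
produce a new Markov kernel $\widehat L$ such that
\begin{equation}\label{eq:intro}
 \E\max_{m\le H}d_\mu(\widehat L^m,K^m)\lesssim\eps+R\sqrt{H/n}.
\end{equation}
Here $K$ is the true kernel, $d_\mu$ is total variation averaged over the visited region,
and $R$ is a bound on either the true or the learned transition density. The horizon enters
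only through the rate for learning a chain with $R$ states. It does not multiply the
approximation, estimation, or optimization error of the model.

The construction uses the model at the two ends of a long transition and uses the data in
between. For each observed pair $(X_s,X_{s+m-2})$, it takes one model step backward from
the first state and one model step forward from the second:
\[
 x\ \xleftarrow{\ \text{reversed model}\ }\ X_s\
 \xrightarrow{\ m-2\text{ observed steps}\ }\ X_{s+m-2}\
 \xrightarrow{\ \text{model}\ }\ y .
\]
The law of $(x,y)$ estimates the lag-$m$ joint law, and the model error is paid a bounded
number of times. One stationary Markov chain is then fitted to these estimates. The main
difficulty is the backward step. Reversal requires a reference law, the only available one
is the occupancy of the trajectory, and without mixing that occupancy does not concentrate.

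The contributions are the following.
\begin{itemize}[leftmargin=2em]
\item \textbf{Time reversal without stationarity.} One nonrandom backward kernel reverses
the random occupancy of a Markov chain, with a parametric error that does not involve the
mixing time (Theorem~\ref{thm:reversal}). This yields explicit forecasts at every lag
(Theorem~\ref{thm:forecast}).
\item \textbf{A valid kernel without compounding.} Theorem~\ref{thm:main} proves
\eqref{eq:intro} as an oracle inequality for an arbitrary chain and an arbitrary initial
law. It allows unbounded or singular transitions, and models selected on the same
trajectory. Corollary~\ref{cor:transfer} covers infinite horizons and the invariant law.
\item \textbf{The optimal transfer from one step to many.} The dependence on $\eps$, $R$,
$H$, and $n$ is determined up to universal constants (Theorem~\ref{thm:optimal}). With
independent pairs the linear bound $H\eps$ cannot be improved, so the dependence within a
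trajectory is what makes the repair possible.
\item \textbf{Minimax rates at every horizon.} For H\"older transition densities,
consistent learning of the dynamics is possible exactly when $H=o(n)$, in every dimension
(Theorem~\ref{thm:holder}). The linear transfer bound becomes uninformative at
$H\approx n^{\beta/(2\beta+2d)}$.
\end{itemize}

\section{Related Work}

\paragraph{Transition density estimation.}
Minimax and adaptive one-step estimators are well developed \citep{lacour2007,sart2014}.
In particular, \citet{sart2014} avoids mixing assumptions by weighting the loss with the
observed occupancy, a convention that we adapt. \citet{loffler2021} use spectral decay and
a spectral gap, and discuss iterating their estimator. The closest starting point is
\citet{xu2026}, from which we take the term Markovization and the requirement that the
output be a valid kernel.

\paragraph{Perturbation and long-term forecasting.}
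Perturbation bounds compare two given kernels and pay for the horizon or the mixing time
\citep{mitrophanov2005,rudolf2018}. \citet{inzerilli2023} obtain uniform-in-time bounds in
maximum mean discrepancy for specific reproducing-kernel estimators of ergodic systems.

\paragraph{Direct and iterated prediction.}
Fitting each lag directly, or training with a multistep loss, is a familiar remedy for
compounding \citep{marcellino2006,asadi2019}. \citet{somalwar2025,somalwar2026} compare
such strategies for linear systems. Following the recorded future of similar past states is
the method of analogues of \citet{lorenz1969}. Our forecasts can be viewed as analogue
forecasts whose weights come from the learned model.

\paragraph{Markov state models.}
Molecular dynamics uses finite-state approximations of metastable processes, with a lag
chosen so that fast variables equilibrate \citep{sarich2010}. Deep generative versions
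place a learned encoder and decoder around a latent chain \citep{wu2018}. Our lag parameter
plays the same role. We require neither a spectral gap nor knowledge of the metastable sets.

\paragraph{Tools.}
We use the reversal of a killed chain from its lifetime \citep{hunt1960,nagasawa1964} and
the forward--backward martingale method \citep{lyons1988}. The fitting and selection steps
follow the minimum-distance principle \citep{yatracos1985}. The lower bounds use the
methods of Assouad and Le Cam \citep[Chapter~2]{tsybakov2009}. Hiding structure in states
that independent transitions never revisit is an idea also used in offline reinforcement
learning \citep{foster2022}.

\paragraph{Summary of positioning.}
To our knowledge, no earlier result turns an arbitrary learned kernel into one whose
long-horizon error is a universal multiple of the one-step error plus a parametric term.
The reversal theorem and the sharp comparison between the two sampling designs also appear
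to be new.

\section{Setup}

\subsection{Kernels, data, and metrics}

The state space $\X$ is standard Borel. We write $\norm\cdot$ for the total-variation norm,
so two probability measures are at distance at most $2$. The row of a kernel $M$ at $x$ is
$M(x)$. Products of measures are written with $\times$. For a measure $\alpha$ and kernels
$M,M',B$, set
\[
 (\alpha\otimes M)(\dd x,\dd z)=\alpha(\dd x)M(x,\dd z),\qquad
 (B\ltimes\alpha)(\dd x,\dd z)=\alpha(\dd z)B(z,\dd x),
\]
\[
 d_\alpha(M,M')=\int\norm{M(x)-M'(x)}\,\alpha(\dd x).
\]
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants unless stated
otherwise.

We observe $X_0,\dots,X_{n-1}$ from a Markov chain with an arbitrary kernel $K$ and an
arbitrary initial law. Fix integers $1\le\ell\le H\le n$, the lag and the horizon. The
reader may take $\ell=1$ throughout. Assume that $2\ell$ divides $n$, and put
\[
 N=n/\ell,\qquad P=K^\ell,\qquad \rho=\frac1n\sum_{s<n}\delta_{X_s},\qquad \mu=\rho P.
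\]
Thus $\mu$ is the law of a fresh state, obtained by running the true chain for $\ell$ steps
from a randomly chosen observed state. Errors are measured by $d_\mu$. Some such weighting
is necessary, since a nonmixing trajectory may never enter parts of the space.

\subsection{Model error and envelope}

Let $\K$ be a fixed finite family of Markov kernels with jointly measurable densities with
respect to a probability measure $\lambda$. The learned model $\widehat K\in\K$ may depend
on the trajectory in any measurable way. If it was trained on independent data, we
condition on those data and take $|\K|=1$. Write $Q=\widehat K^\ell$, with density $q$, and
\[
 e(x)=\max_{1\le j<2\ell}\norm{\widehat K^j(x)-K^j(x)},\qquad \eps=\E\rho(e).
\]
For $\ell=1$, $\eps$ is the average one-step error.

Let $\nu$ be any nonrandom finite measure of mass $R\ge1$, and define
\begin{equation}\label{eq:rr}
 \eta=\E\int\norm{(P(x)-\nu)_+}\,\rho(\dd x),\qquad
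 \rr=\eps+\eta+\frac{\ell\log|\K|}{n}.
\end{equation}
We call $\nu$ an envelope; $\eta$ is the average transition mass above it. The estimators
never use $\nu$, so every bound can be minimized over it. If $P(x)\le\nu$ for all $x$, then
$\eta=0$. If instead $L^\ell(x)\le\nu$ for all $x$ and $L\in\K$, then $\eta\le\eps/2$, and
nothing at all is assumed about the true chain.

\subsection{Choice of lag}

For nearly deterministic or high-dimensional dynamics, a good envelope at lag one may have
a very large mass. A longer lag can reduce it. Suppose that after $\ell$ steps the chain is,
on average, within $\delta$ of a mixture of $r$ local equilibria. Their sum is then an
envelope with $R=r$ and $\eta\le\delta$, whatever the dimension. The model has to be
accurate for fewer than $2\ell$ steps, however slow the transitions between the equilibria
may be.

\section{Time Reversal and Trajectory Forecasts}

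Bayes' rule reverses $P$ relative to a law for the present state. When that law is the
occupancy, the reversed kernel depends on the entire trajectory. The first theorem shows
that this dependence is negligible, even when the occupancy has fluctuations of order one.

\begin{theorem}[Time reversal without stationarity]\label{thm:reversal}
Let $(Z_t)$ be a Markov chain with kernel $P$ and any initial law, and let $N\ge2$. Put
$\rho_Z=N^{-1}\sum_{t<N}\delta_{Z_t}$ and $\mu_Z=\rho_ZP$, and define $\eta_Z$ as in
\eqref{eq:rr} with $\rho_Z$ in place of $\rho$. There is a nonrandom sub-Markov kernel $B$
such that
\[
 \E\norm{\mu_Z\otimes P-B\ltimes\mu_Z}\lesssim\eta_Z+\sqrt{R/N}.
\]
\end{theorem}
\noindent Appendix~\ref{app:reversal} contains the proof.

We estimate $B$ by reversing the model. The reference law used at time $s$ is built from an
interleaved set of times that excludes $s$.

\begin{definition}[Trajectory forecasts]\label{def:forecast}
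For $0\le s<n$, define the probability measures
\[
 \alpha_s=\frac1N\sum_{\substack{0\le s'<n\\ s'\equiv s+\ell\ (\mathrm{mod}\ 2\ell)}}
          \bigl(Q(X_{s'})+Q^2(X_{s'})\bigr),\qquad
 \widehat B_s(z,\dd x)=\frac{q(z\mid x)\,\alpha_s(\dd x)}{\int q(z\mid x')\,\alpha_s(\dd x')},
\]
with $\widehat B_s(z)=\alpha_s$ if the denominator is zero or infinite. The lag-$m$
forecast is
\[
 \widehat J_m=
 \begin{cases}
  (\rho Q)\otimes\widehat K^m, & 1\le m<2\ell,\\[1ex]
  \dfrac1n\displaystyle\sum_{s<n}\widehat B_s(X_s)\times Q\bigl(X_{(s+m-2\ell)\bmod n}\bigr),
   & 2\ell\le m\le n.
 \end{cases}
\]
\end{definition}

\begin{theorem}[Forecast error]\label{thm:forecast}
There are nonnegative random variables $\Delta,V_1,\dots,V_n$ such that, for all $m\le n$,
\[
 \norm{\widehat J_m-\mu\otimes K^m}\le\Delta+V_m,\qquad
 \E\Delta\lesssim\rr+R\sqrt{\ell/n},\qquad \E V_m\lesssim R\sqrt{m/n}.
\]
\end{theorem}
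\noindent The proof is in Appendix~\ref{app:forecast}.

The conditional law of the second coordinate of $\widehat J_m$ given the first is therefore
within $2(\Delta+V_m)$ of $K^m$ in $d_\mu$. For $m\ge2\ell$ it is an explicit mixture of
$n$ rows of $Q$, and requires no further training.

\section{Valid-Kernel Reconstruction and Dynamic Transfer}

\subsection{Markovization of the forecasts}

The forecasts need not satisfy the Chapman--Kolmogorov equations, so they do not yet define
a Markov chain. Call $(\pi,L)$ a \emph{stationary pair} if $L$ is a Markov kernel and $\pi$
is a probability measure with $\pi L=\pi$. Its fit to the forecasts is
\[
 \Phi(\pi,L)=\max_{1\le M\le H}\frac1M\sum_{m=1}^M\norm{\pi\otimes L^m-\widehat J_m}.
\]
It suffices to search among finite-state models. Fix refining finite partitions
$\mathcal P_1,\mathcal P_2,\dots$ that generate the $\sigma$-field. For a cell $A$, let
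$\lambda_A=\lambda(\cdot\mid A)$, or a fixed point mass in $A$ if $\lambda(A)=0$. A
stochastic matrix $S$ on $\mathcal P_j$ with invariant probability vector $p$ defines the
\emph{histogram pair}
\[
 \pi=\sum_Ap_A\lambda_A,\qquad L(x)=\sum_{A'}S_{AA'}\lambda_{A'}\quad(x\in A).
\]
For each $j$ choose a countable dense set of such $(p,S)$. Let $\mathcal H$ be the
resulting countable family of stationary pairs, with a fixed enumeration.

\begin{definition}[Trajectory Markovization]
The estimator $(\widehat\pi,\widehat L)$ is the first member of $\mathcal H$ with
$\Phi\le\inf_{\mathcal H}\Phi+1/n$.
\end{definition}

This estimator is measurable. It requires no knowledge of $\eps$, $\eta$, or $R$.

\begin{theorem}[Reconstruction without compounding]\label{thm:main}
For every kernel $K$, initial law, learned model, and envelope,
\begin{equation}\label{eq:main}
 \E\Bigl[\norm{\widehat\pi-\mu}+\max_{1\le m\le H}d_\mu(\widehat L^m,K^m)\Bigr]
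 \lesssim\eps+\eta+\frac{\ell\log|\K|}{n}+R\sqrt{\frac Hn}.
\end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}.

For example, let $\widehat K$ be the contrastive estimator of \citet{xu2026}, trained on
separate data from a stationary chain with transition density at most $M_0$. That paper
bounds $\eps$ by $c\,\mathcal E^{1/2}$, where $\mathcal E$ is the excess contrastive risk
and $c$ is a calibration constant. Its horizon-$H$ bound is of order
$Hc\,\mathcal E^{1/2}$. After trajectory Markovization the error is of order at most
$c\,\mathcal E^{1/2}+M_0\sqrt{H/n}$.

\subsection{Marginals, joint laws, and equilibrium}

\begin{corollary}[Dynamic transfer]\label{cor:transfer}
Let $\Xi$ be the random variable inside the expectation in \eqref{eq:main}.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Marginals.} If an initial law satisfies $\xi\le C\mu$, then
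$\norm{\xi\widehat L^m-\xi K^m}\le C\Xi$ for all $m\le H$. The same bound holds for
normalized occupation measures up to time $H$.
\item \textbf{Joint laws.} Let $0=t_0<\dots<t_j$ have gaps at most $H$. The laws of the
states at these times under $(\widehat\pi,\widehat L)$ and $(\mu,K)$ differ by at most
$(j+1)\Xi$.
\item \textbf{Infinite horizon.} Suppose that
\begin{equation}\label{eq:mix}
 \sup_{x,x'}\norm{K^H(x)-K^H(x')}\le1,
\end{equation}
and let $\pi_K$ be the invariant law of $K$. Then
\[
 \norm{\widehat\pi-\pi_K}\le2\Xi,\qquad \sup_{m\ge1}d_{\pi_K}(\widehat L^m,K^m)\le4\Xi.
\]
\end{enumerate}
\end{corollary}
\noindent Appendix~\ref{app:transfer} gives the proof.

Part (i) needs coverage of the initial law only. Part (iii) replaces the classical product
$t_{\rm mix}\,\eps$ by the sum $\eps+R\sqrt{t_{\rm mix}/n}$.

\section{Minimax Optimality}

In this section $\ell=1$ and $n$ is even. Infima are over all estimated Markov kernels
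$F_1,\dots,F_H$, which need not be related to one another. Every upper bound is attained by
the powers of a single kernel.

\subsection{Trajectories versus independent pairs}

Let $\X=[0,1]$ with Lebesgue measure $\lambda$. For a given model $Q$ with a density, let
$\mathcal C(Q,\eps,R)$ consist of the kernels $K$ such that
\[
 \lambda K=\lambda,\qquad K(x)\le R\lambda\ \text{ for all }x,\qquad d_\lambda(Q,K)\le\eps,
\]
and such that \eqref{eq:mix} holds with $2H$ in place of $H$. The best error that a repair
procedure can guarantee is
\[
 \mathfrak M=\sup_Q\ \inf_{F_1,\dots,F_H}\ \sup_{K\in\mathcal C(Q,\eps,R)}
             \E\max_{m\le H}d_\lambda(F_m,K^m).
\]
Write $\mathfrak M^{\rm traj}$ when the data are a stationary trajectory of length $n$, and
$\mathfrak M^{\rm pair}$ when they are $n$ independent draws from $\lambda\otimes K$.

\begin{theorem}[Optimal transfer from one step to $H$ steps]\label{thm:optimal}
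Let $0<\eps\le1$, $R\ge2$, and $1\le H\le n$. Then
\[
 \mathfrak M^{\rm traj}\asymp\min\Bigl\{1,\ H\eps,\ \eps+R\sqrt{H/n}\Bigr\},\qquad
 \mathfrak M^{\rm pair}\asymp\min\{1,\ H\eps\}.
\]
The first statement also holds for the loss $d_\mu$, with or without the mixing condition.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:optimal}.

\subsection{End-to-end rates from one trajectory}

Let $\K_\beta(A)$ be the set of Markov kernels on $[0,1]^d$ whose Lebesgue densities have
$\beta$-H\"older norm at most $A$ on $[0,1]^{2d}$. The norm includes the supremum norm. The
densities may vanish, and the chains may be periodic or reducible.

\begin{theorem}[Learning the dynamics from one trajectory]\label{thm:holder}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Arbitrary model classes.} For every finite $\K$ there is a rule for selecting
$\widehat K$ from the trajectory such that, for every chain and envelope,
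\[
 \E\max_{m\le H}d_\mu(\widehat L^m,K^m)\lesssim
 \E\min_{L\in\K}d_\rho(L,K)+\sqrt{\frac{\log|\K|}{n}}+\eta+R\sqrt{\frac Hn}.
\]
\item \textbf{H\"older densities.} For $\beta>0$, $A\ge A_0(\beta,d)$, and $1\le H\le n$,
\[
 \inf_{F_1,\dots,F_H}\ \sup\ \E\max_{m\le H}d_\mu(F_m,K^m)
 \asymp n^{-\beta/(2\beta+2d)}+\sqrt{\frac Hn}.
\]
The supremum is over $K\in\K_\beta(A)$ and all initial laws, and the constants depend only
on $(\beta,d,A)$.
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:holder} contains the proof.

Up to the horizon $H=n^{d/(\beta+d)}$, learning all the multistep laws is thus no harder
than learning the first.

\section{Two Diagnostic Examples}

\subsection{A leaking model}

Let $K(x)$ be uniform on the half of $[0,1]$ that contains $x$, and let
$\widehat K=(1-\eps)K+\eps\lambda$. The $m$-step error of the model is $1-(1-\eps)^m$. The
observed trajectory never changes halves. A draw from $\widehat J_m$ can therefore reach
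the wrong half only in its backward step or its forward step. These have probability at
most $\eps$ and $\eps/2$, so $\norm{\widehat J_m-\mu\otimes K^m}\le3\eps$ for every
$m\ge2$.

\subsection{A passage that pairs cannot detect}

Now insert a set $C$ of mass about $\eps$, made of a great many small pieces. Each piece is
entered from one of the two halves. In one chain every piece returns to the half from which
it was entered. In another, every piece leads to the opposite half. The first chain stays
on its side, whereas the second crosses after about $1/\eps$ steps. Independent pairs record
entries into some pieces and exits from others, and cannot distinguish the chains. A
trajectory records an entry together with the exit that follows it. This is the construction
behind the lower bound for $\mathfrak M^{\rm pair}$.

\section{Conclusion, Limitations, and Outlook}

With trajectory data, learning long-horizon Markov dynamics reduces to learning
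short-horizon dynamics. The reduction loses a universal factor and adds $R\sqrt{H/n}$, and
this cost is optimal. It applies to any learner and returns a valid kernel with an exact
invariant law. No such reduction exists for independent transition pairs.

There are three main limitations. The forecasts are explicit, but fitting one kernel to
them is a nonconvex problem for which we claim no efficient algorithm. The bound is useful
only when some lag has both a small model error and an envelope of moderate mass. Finally,
the guarantees concern boundedly many observation times, rather than the law of an entire
path in total variation. An efficient fitting step and an extension to controlled chains
are natural next problems.

\appendix
\section{Proofs}

\subsection{Conventions and elementary lemmas}

In the proofs, chains are continued beyond the observation window. Densities of kernels are
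taken jointly measurable, as is possible on standard Borel spaces. Since $R\ge1$, boundary
terms $j/n$ with $j\le n$ are absorbed by $\sqrt{Rj/n}$.

Let $P^\circ(x)=P(x)\wedge\nu$ if this measure has mass at least $1/2$, and let
$P^\circ(x)=0$ otherwise. Its $\nu$-density $p^\circ(\cdot\mid x)$ takes values in $[0,1]$
and has $L^2(\nu)$ norm at most $1$. The missing mass $o(x)=1-P^\circ(x,\X)$ satisfies
$o(x)\le2\norm{(P(x)-\nu)_+}$.

\begin{lemma}\label{lem:orth}
Let $\Lambda$ be a finite measure, and let $\xi_t$ be finitely many square-integrable random
elements of $L^2(\Lambda)$ with $\E\langle\xi_t,\xi_{t'}\rangle=0$ whenever $|t-t'|\ge w$,
where $w\ge1$ is an integer. Then
\[
 \E\Bigl\lVert\sum_t\xi_t\Bigr\rVert_{L^1(\Lambda)}
 \le\Bigl(2w\norm\Lambda\sum_t\E\norm{\xi_t}_{L^2(\Lambda)}^2\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
Apply Cauchy--Schwarz, expand the square, and use
$2\langle\xi,\xi'\rangle\le\norm{\xi}_{L^2}^2+\norm{\xi'}_{L^2}^2$.
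\end{proof}

\begin{lemma}\label{lem:smooth}
Let $(Y_t)$ have kernel $M\in\{K,P\}$, and let $\rho_Y$ be the empirical measure of its
first $n'$ states. For $1\le j\le n'$ and $I\subset\{0,\dots,n'-1\}$, both
\[
 \E\Bigl\lVert\frac1{n'}\sum_{t\in I}\bigl(P(Y_{t+j})-M^jP(Y_t)\bigr)\Bigr\rVert
 \quad\text{and}\quad \E\norm{\rho_YPM^j-\rho_YP}
\]
are $\lesssim\E\rho_Y(o)+\sqrt{Rj/n'}$.
\end{lemma}
\begin{proof}
In the first expression, replacing the final $P$ of each term by $P^\circ$ costs at most
$2\E\rho_Y(o)+2j/n'$. Lemma~\ref{lem:orth} then applies with $\Lambda=\nu$ and $w=j$. For
the second, take all indices, use $PM^j=M^jP$, and shift the sum at a cost of $2j/n'$.
\end{proof}

\begin{lemma}\label{lem:select}
For each $L\in\K$, let $(Y_t^L)$ be a finite adapted sequence in $[0,2]$, with conditional
means $\bar Y_t^L$ given the past. For any random $\widehat K\in\K$,
\[
 \E\sum_tY_t^{\widehat K}\le2\,\E\sum_t\bar Y_t^{\widehat K}+2\log|\K|,\qquad
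 \E\sum_t\bar Y_t^{\widehat K}\le2\,\E\sum_tY_t^{\widehat K}+4\log|\K|.
\]
\end{lemma}
\begin{proof}
For $U\in[0,1]$, convexity gives $\E\exp(U)\le\exp(2\E U)$ and
$\E\exp(-U)\le\exp(-\E U/2)$. Hence $\E\exp(S_L)\le1$, both for
$S_L=\sum_t(Y_t^L/2-\bar Y_t^L)$ and for $S_L=\sum_t(\bar Y_t^L/4-Y_t^L/2)$. By Jensen's
inequality, $\E\max_LS_L\le\log|\K|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reversal}}\label{app:reversal}

Let $\xi$ be the law of $Z_0$, and set
\[
 \gamma=1-\frac1N,\qquad G=(1-\gamma)\sum_{t\ge0}\gamma^t\xi P^t,\qquad
 W=\gamma\,G\otimes P^\circ .
\]
Then $\gamma GP\le G$. Also $\E\rho_Z\le4G$, because $\gamma^N\ge1/4$. Subscripts $1$ and
$2$ denote the marginals of a measure on $\X^2$. Thus $W_i=d_iG$, where $d_1=\gamma(1-o)$
and $0\le d_2\le1$.

Let $\bar P(x)$ be $P^\circ(x)$ normalized to mass one, or zero if $P^\circ(x)=0$. Its
$\nu$-density satisfies $\bar p\le2$. Moreover $W=W_1\otimes\bar P$ and
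$\norm{\bar P(x)-P(x)}\le2o(x)$. The $\nu$-density of $W_2$ is
$w(z)=\int\bar p(z\mid x)W_1(\dd x)$. Define
\begin{equation}\label{eq:B}
 B(z,\dd x)=b(z,x)W_1(\dd x),\qquad b(z,x)=\frac{\bar p(z\mid x)}{w(z)}\one\{w(z)>0\}.
\end{equation}
Then $B$ is nonrandom and sub-Markov, and $B\ltimes W_2=W$. If $W=0$, then
$\E\rho_Z(o)=1$ and the theorem is trivial, so assume $W\ne0$.

For $F\in L^2(W)$, let $\Div F$ be the $G$-density of $(FW)_1-(FW)_2$.

\begin{lemma}\label{lem:flux}
For every $F\in L^2(W)$,
$\ \E\bigl[\rho_Z(\Div F)^2\bigr]\le144\,W(F^2)/N$.
\end{lemma}
\begin{proof}
Let $W'=\gamma G\otimes P\ge W$. Replacing $(F,W)$ by $(F\,\dd W/\dd W',W')$ preserves
$\Div F$ and does not increase $W(F^2)$. We may therefore work with $W'$. Since
$W'_2\le G$, there is a sub-Markov kernel $P^*$ with $P^*\ltimes G=W'$. Then
$\Div F=F^+-F^-$, where
\[
 F^+(x)=\gamma\int F(x,z)P(x,\dd z),\qquad F^-(z)=\int F(x,z)P^*(z,\dd x).
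\]
Let $\zeta$ be independent of the chain, with $\Prob(\zeta=t)=(1-\gamma)\gamma^t$ for
$t\ge0$. On $\{\zeta\ge j\}$, the law of $(Z_\zeta,\dots,Z_{\zeta-j})$ is
\[
 \gamma^jG(\dd y_j)P(y_j,\dd y_{j-1})\cdots P(y_1,\dd y_0)
 =G(\dd y_0)P^*(y_0,\dd y_1)\cdots P^*(y_{j-1},\dd y_j).
\]
The reversed process is thus a killed Markov chain with kernel $P^*$. Put
$Y_t=F(Z_t,Z_{t+1})$. The sums
\begin{align*}
 M_k&=\sum_{t<k}\bigl(Y_t\one\{t<\zeta\}-F^+(Z_t)\one\{t\le\zeta\}\bigr),\\
 M'_k&=\sum_{j<k}\bigl(Y_{\zeta-j-1}\one\{j<\zeta\}-F^-(Z_{\zeta-j})\one\{j\le\zeta\}\bigr)
\end{align*}
are martingales for the forward and the reversed killed chain, respectively. Their second
moments are at most $v^2:=\E\sum_{t<\zeta}Y_t^2=N\,W'(F^2)$. On $\{\zeta\ge N\}$,
\[
 \sum_{t<N}\Div F(Z_t)=Y_{N-1}-M_N+M'_{\zeta+1}-M'_{\zeta-N+1}.
\]
By Doob's inequality, the right side restricted to this event has $L^2$ norm at most
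$v+v+4v$. The left side is independent of $\zeta$, and $\Prob(\zeta\ge N)\ge1/4$. Its
second moment is therefore at most $144v^2$.
\end{proof}

\step{Step 1: A smoothed occupancy.}
Let $D=d_1+d_2$ and $\sigma=DG=W_1+W_2$. The density of $W$ with respect to $W_1\times W_2$
is at most $2/w(z)$. Since $W_i\le\sigma$, the same bound holds for
$\tau_0=\dd W/\dd(\sigma\times\sigma)$. Hence
\[
 \int\tau_0^2\,\dd(\sigma\times\sigma)=\int\tau_0\,\dd W\le\int\frac2w\,\dd W_2\le2R.
\]
Let $T$ be the operator on $L^2(\sigma)$ with kernel $\tau(x,z)=\tau_0(x,z)+\tau_0(z,x)$.
It is self-adjoint and Markov, with $\norm T_{\rm HS}^2\le8R$. For
$\nabla\phi(x,z)=\phi(x)-\phi(z)$, the definitions give
\[
 \Div\nabla\phi=D(I-T)\phi,\qquad
 W\bigl((\nabla\phi)^2\bigr)=\langle\phi,(I-T)\phi\rangle_\sigma .
\]
Define the nonnegative random function
\[
 f=\frac1N\sum_{t<N}D(Z_t)\,\tau(Z_t,\cdot)\in L^2(\sigma),
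\]
so that $\langle f,\phi\rangle_\sigma=\rho_Z(D\,T\phi)$. Lemma~\ref{lem:flux}, applied to
$\nabla\phi$, yields
\begin{equation}\label{eq:weak}
 \E\bigl(\rho_Z(D\phi)-\langle f,\phi\rangle_\sigma\bigr)^2
 \le\frac{288}{N}\norm\phi_{L^2(\sigma)}^2
 \qquad\text{for each fixed }\phi\in L^2(\sigma).
\end{equation}

\step{Step 2: The function $f$ varies little along transitions.}
Let $(\phi_i)$ be an orthonormal eigenbasis of $T$, with eigenvalues $\theta_i\in[-1,1]$.
Lemma~\ref{lem:flux}, applied to $\nabla\phi_i$, gives
$(1-\theta_i)\E[\rho_Z(D\phi_i)^2]\le144/N$. Therefore
\begin{equation}\label{eq:energy}
 \E\,W\bigl((\nabla f)^2\bigr)
 =\sum_i(1-\theta_i)\theta_i^2\,\E\bigl[\rho_Z(D\phi_i)^2\bigr]
 \le\frac{144}{N}\norm T_{\rm HS}^2\lesssim\frac RN .
\end{equation}
For random measures, write $\alpha\approx\alpha'$ if
$\E\norm{\alpha-\alpha'}\lesssim\eta_Z+\sqrt{R/N}$. Since $\norm W\le1$,
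\eqref{eq:energy} shows that $f(x)W\approx f(z)W$.

\step{Step 3: Both marginals are close to $\mu_Z$.}
Apply \eqref{eq:weak} to $\phi_z=\bar p(z\mid\cdot)\,d_1/D$. As functions of $z$, the two
terms in \eqref{eq:weak} are the $\nu$-densities of $\gamma\rho_ZP^\circ$ and $(f(x)W)_2$.
Also $\int\norm{\phi_z}^2_{L^2(\sigma)}\nu(\dd z)\le2$. Cauchy--Schwarz with respect to
$\nu$ gives the middle relation in
\[
 \mu_Z\approx\gamma\rho_ZP^\circ\approx(f(x)W)_2\approx fW_2 .
\]
Next, $\norm{fW_1-fW_2}=\langle f,|d_1-d_2|/D\rangle_\sigma$. By \eqref{eq:weak}, its
expectation is $\E\rho_Z(|d_1-d_2|)+O(N^{-1/2})$. Furthermore,
\[
 |d_1-d_2|\le(1-d_1)+(1-d_2)=2(1-d_1)+\Div1,\qquad 1-d_1\le o+1/N.
\]
Lemma~\ref{lem:flux} with $F=1$ now gives $fW_1\approx fW_2\approx\mu_Z$.

\step{Step 4: Conclusion.}
Sub-Markov kernels contract total variation, and $\E\mu_Z(o)\le\E\rho_Z(o)+1/N$. Hence
\[
 B\ltimes\mu_Z\approx B\ltimes(fW_2)=f(z)W\approx f(x)W=(fW_1)\otimes\bar P
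 \approx\mu_Z\otimes\bar P\approx\mu_Z\otimes P .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:forecast}}\label{app:forecast}

In Steps 1--3, fix an offset $u\in\{0,\dots,\ell-1\}$ and put $Z_t=X_{u+t\ell}$. We use the
notation of Appendix~\ref{app:reversal} for this chain. Set
\[
 \kappa=\E\rho_Z(e+o)+\frac R{\sqrt N}+\frac{\log|\K|}N .
\]
The average of $\mu_Z$ over offsets is $\mu$, and the average of $\kappa$ is
$\lesssim\rr+R\sqrt{\ell/n}$. Define $g_0=0$ and, for $t\ge1$,
\[
 g_t=\frac{\dd P^\circ(Z_{t-1})}{\dd P(Z_{t-1})}(Z_t)\in[0,1],\qquad
 \text{so that}\quad\E(1-g_t)=\E o(Z_{t-1}).
\]

\step{Step 1: The reversed model is accurate under $\mu_Z$.}
Fix a parity $c$. For $s=u+t\ell$ with $t\equiv c\pmod2$, the objects $\alpha_s$ and
$\widehat B_s$ do not depend on $t$. Call them $\alpha$ and $\widehat B$; thus
\[
 \alpha=\frac1N\sum_{t<N,\ t\not\equiv c}\bigl(Q(Z_t)+Q^2(Z_t)\bigr).
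\]
Lemma~\ref{lem:select}, applied to the errors of the models at $Z_1,\dots,Z_N$, gives
\begin{equation}\label{eq:mue}
 \E\mu_Z(e)\lesssim\kappa .
\end{equation}
Since $Q^2-P^2=(Q-P)Q+P(Q-P)$, we have $\norm{Q^2(x)-P^2(x)}\le e(x)+Pe(x)$. We can thus
replace $Q$ by $P$ in $\alpha$ at expected cost $O(\kappa)$. Lemma~\ref{lem:smooth} then
replaces $P^2(Z_t)$ by $P(Z_{t+1})$, and the result is within $2/N$ of $\mu_Z$. Hence
$\E\norm{\alpha-\mu_Z}\lesssim\kappa$. By \eqref{eq:mue},
$\E\norm{\alpha\otimes Q-\mu_Z\otimes P}\lesssim\kappa$. Taking second marginals and using
Lemma~\ref{lem:smooth} again gives $\E\norm{\alpha Q-\mu_Z}\lesssim\kappa$.

Let $h(z)=\norm{\widehat B(z)-B(z)}\in[0,2]$. Bayes' rule says that
$\widehat B\ltimes(\alpha Q)=\alpha\otimes Q$. Therefore
\[
 \mu_Z(h)=\norm{\widehat B\ltimes\mu_Z-B\ltimes\mu_Z}
 \le\norm{\mu_Z-\alpha Q}+\norm{\alpha\otimes Q-\mu_Z\otimes P}
    +\norm{\mu_Z\otimes P-B\ltimes\mu_Z}.
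\]
Theorem~\ref{thm:reversal} gives $\E\mu_Z(h)\lesssim\kappa$.

\step{Step 2: It is also accurate at the observed states.}
Let $I=\{t:1\le t<N,\ t\equiv c\}$, and condition on all $Z_t$ with $t\not\equiv c$. The
variables $Z_t$, $t\in I$, are then independent, with the bridge laws
$\beta_t=\mathrm{Law}(Z_t\mid Z_{t-1},Z_{t+1})$. For each fixed model in $\K$, the
corresponding function $h$ is determined by the conditioning variables. By
Lemma~\ref{lem:select},
\begin{equation}\label{eq:heldout}
 \E\sum_{t\in I}h(Z_t)\le2\,\E\sum_{t\in I}\beta_t(h)+2\log|\K| .
\end{equation}
We claim that
\begin{equation}\label{eq:bridge}
 \E\Bigl\lVert\sum_{t\in I}\bigl(\beta_t-P(Z_{t-1})\bigr)\Bigr\rVert\lesssim N\kappa .
\end{equation}
Put $\beta_t^\circ(A)=\E[g_tg_{t+1}\one_A(Z_t)\mid Z_{t-1},Z_{t+1}]$. The measures
$\beta_t-\beta_t^\circ$ and $P(Z_{t-1})-\E[\beta_t^\circ\mid Z_{t-1}]$ are nonnegative.
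Each has expected mass $\E(1-g_tg_{t+1})\le\E o(Z_{t-1})+\E o(Z_t)$. Writing $x=Z_{t-1}$
and $y=Z_{t+1}$, we have
\[
 P^2(x,\dd y)\,\beta_t^\circ(\dd z)=p^\circ(z\mid x)\,p^\circ(y\mid z)\,\nu(\dd z)\nu(\dd y).
\]
Let $p_2(y\mid x)=\int p^\circ(z\mid x)p^\circ(y\mid z)\nu(\dd z)$, and let
$\iota(x,y)\le1$ be the mass of $\beta_t^\circ$. Then
$\iota(x,y)P^2(x,\dd y)=p_2(y\mid x)\nu(\dd y)$. Where $\iota>0$, the $\nu$-density of
$\beta_t^\circ$ is
\[
 \iota(x,y)\,\frac{p^\circ(z\mid x)p^\circ(y\mid z)}{p_2(y\mid x)}\le\frac1{p_2(y\mid x)}.
\]
Its squared $L^2(\nu)$ norm is thus at most $\iota/p_2$, whose integral against
$P^2(x,\dd y)$ is at most $R$. The differences
$\beta_t^\circ-\E[\beta_t^\circ\mid Z_{t-1}]$, $t\in I$, are martingale differences. By
Lemma~\ref{lem:orth}, their sum has expected norm $O(R\sqrt N)$. This proves
\eqref{eq:bridge}.

Now $\sum_{t\in I}P(Z_{t-1})\le N\mu_Z$. Combine \eqref{eq:heldout}, \eqref{eq:bridge}, and
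Step 1 for both parities, and add the term $t=0$. Inserting the weights $g_t$ costs a
further $O(\kappa)$. We obtain
\begin{equation}\label{eq:back}
 \E\,\frac1N\sum_{t<N}\norm{\widehat B_{u+t\ell}(Z_t)-g_tB(Z_t)}\lesssim\kappa .
\end{equation}

\step{Step 3: Sampling error with the nonrandom reversal.}
By \eqref{eq:B}, $\int b(z,x)^2W_1(\dd x)\le\psi(z):=2\,\one\{w(z)>0\}/w(z)$. Since
$\E\rho_Z\le4G$ and $\gamma\ge1/2$,
\begin{equation}\label{eq:second}
 \frac1N\sum_{t<N}\E\Bigl[g_t^2\int b(Z_t,x)^2W_1(\dd x)\Bigr]
 \le4\,GP^\circ(\psi)\le8\,W_2(\psi)\le16R .
\end{equation}
We apply Lemma~\ref{lem:orth} twice with $\Lambda=W_1\times\nu$, which has mass at most $R$.

First, for $k\ge0$, the measure
$g_tB(Z_t)\times\bigl(P^\circ(X_{u+t\ell+k})-K^kP^\circ(Z_t)\bigr)$ is determined at time
$u+t\ell+k$ and is centered given the past at time $u+t\ell$. Distinct terms with
$|t-t'|\ell\ge k$ are therefore orthogonal. By \eqref{eq:second},
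\begin{equation}\label{eq:noise}
 \E\Bigl\lVert\frac1N\sum_{t<N}g_tB(Z_t)\times
   \bigl(P^\circ(X_{u+t\ell+k})-K^kP^\circ(Z_t)\bigr)\Bigr\rVert
 \lesssim R\sqrt{\frac{k+\ell}n}.
\end{equation}

Second, for $t\ge1$ the conditional mean of $g_tB(Z_t)\times P^\circ(Z_t)$ given
$Z_0,\dots,Z_{t-1}$ is $\int P^\circ(Z_{t-1},\dd z)\,B(z)\times P^\circ(z)$. Replacing the
terms by these means changes their average by $O(R/\sqrt N)$ in expectation. The average of
the means is within $\rho_Z(o)+\mu_Z(o)+1/N$ of $\int\mu_Z(\dd z)\,B(z)\times P(z)$. This
last measure is obtained from $B\ltimes\mu_Z$ by applying $P$ to the second coordinate.
Theorem~\ref{thm:reversal} therefore gives
\begin{equation}\label{eq:base}
 \E\Bigl\lVert\frac1N\sum_{t<N}g_tB(Z_t)\times P(Z_t)-\mu_Z\otimes P^2\Bigr\rVert
 \lesssim\kappa .
\end{equation}

\step{Step 4: All lags.}
For $s=u+t\ell$, let $\Gamma_s$ be the subprobability measure $g_tB(Z_t)$ belonging to the
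offset $u$. Let $m=k+2\ell$ with $k\ge0$, and put
\[
 A_k^\circ=\frac1n\sum_{s<n}\Gamma_s\times K^kP^\circ(X_s),\qquad
 A_k=\frac1n\sum_{s<n}\Gamma_s\times K^kP(X_s).
\]
In $\widehat J_m$, successively replace $\widehat B_s(X_s)$ by $\Gamma_s$, replace $Q$ by
$P^\circ$, and remove the reduction modulo $n$. This gives
\[
 \norm{\widehat J_m-A_k^\circ}\le\Delta_1+\frac{2k}n+U_k,\qquad
 \Delta_1=\frac1n\sum_{s<n}\norm{\widehat B_s(X_s)-\Gamma_s}+\rho(e+o),
\]
where $U_k$ is the average over offsets of the norm in \eqref{eq:noise}. Since
$A_k^\circ\le A_k$, $\norm{A_k}\le1$, and $\widehat J_m$ is a probability measure,
\[
 \norm{A_k-A_k^\circ}\le1-\norm{A_k^\circ}\le\norm{\widehat J_m-A_k^\circ}.
\]
Because $K^kP=PK^k$, applying $K^k$ to the second coordinate maps $A_0$ to $A_k$ and maps
$\mu\otimes P^2$ to $\mu\otimes K^m$. Consequently,
\[
 \norm{\widehat J_m-\mu\otimes K^m}
 \le2\Delta_1+\norm{A_0-\mu\otimes P^2}+\frac{4k}n+2U_k .
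\]
For $m<2\ell$ the error is at most $\rho(e)+\mu(e)$. Take
\[
 \Delta=2\Delta_1+\norm{A_0-\mu\otimes P^2}+\mu(e),
\]
with $V_m=4k/n+2U_k$ for $m\ge2\ell$ and $V_m=0$ otherwise. The required expectations follow
by averaging \eqref{eq:mue}, \eqref{eq:back}, \eqref{eq:noise}, and \eqref{eq:base} over
offsets. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a stationary pair $(\pi,L)$, put $D_m=d_\pi(L^m,K^m)$. The identity
\begin{equation}\label{eq:telescope}
 L^{j+k}-K^{j+k}=L^j(L^k-K^k)+(L^j-K^j)K^k
\end{equation}
and the invariance of $\pi$ show that $D_{j+k}\le D_j+D_k$. We need two deterministic
lemmas.

\begin{lemma}[A stationary comparator]\label{lem:complete}
Let $\delta_j=\norm{\mu K^j-\mu}$. There is a stationary pair $(\pi,L)$ with
\[
 \max_{m\le H}\norm{\pi\otimes L^m-\mu\otimes K^m}
 \le\Delta':=\delta_H+\frac1H\sum_{j<H}\delta_j .
\]
\end{lemma}
\begin{proof}
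Let $\pi=H^{-1}\sum_{j<H}\mu K^j$, so that $\norm{\pi-\pi K}=\delta_H/H$. If this is zero,
take $L=K$. Otherwise let $\omega$ be $(\pi-\pi K)_+$ normalized to mass one, let
$a=\dd(\pi\wedge\pi K)/\dd(\pi K)\in[0,1]$, and set
\[
 L(x,\dd y)=K(x,\dd y)a(y)+(1-Ka(x))\,\omega(\dd y).
\]
Then $\pi L=\pi\wedge\pi K+(\pi-\pi K)_+=\pi$ and $D_1\le2\pi K(1-a)=\delta_H/H$. By
subadditivity, $D_m\le\delta_H$ for $m\le H$. Finally,
$\norm{\pi-\mu}\le H^{-1}\sum_{j<H}\delta_j$.
\end{proof}

\begin{lemma}[Histogram pairs suffice]\label{lem:hist}
Every stationary pair satisfies $\inf_{\mathcal H}\Phi\le3\Phi(\pi,L)$.
\end{lemma}
\begin{proof}
Let $\varphi=\Phi(\pi,L)$ and $\delta>0$. The measure $(\pi\otimes L)\wedge\widehat J_1$ has
mass at least $1-\varphi/2$. It has a density with respect to $\lambda\times\lambda$, hence
with respect to the product of its marginals, and hence with respect to $\pi\times\pi$.
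Truncating this density gives a kernel $L^\circ\le L$ that is Hilbert--Schmidt on
$L^2(\pi)$ and satisfies $\norm{\pi\otimes L^\circ}\ge1-\varphi/2-\delta$.

Let $\Pi_j$ be conditional expectation given $\mathcal P_j$ under $\pi$, and put
$L_j=\Pi_jL\Pi_j$ and $L_j^\circ=\Pi_jL^\circ\Pi_j$. The contractions $L_j$ converge
strongly to $L$, and $L_j^\circ\to L^\circ$ in Hilbert--Schmidt norm. For $m\ge2$,
\[
 L_j^m\ge L_j^\circ L_j^{m-2}L_j^\circ\longrightarrow L^\circ L^{m-2}L^\circ\le L^m ,
\]
with convergence in Hilbert--Schmidt norm, and hence in $L^1(\pi\times\pi)$ for the
densities. By stationarity, the limit has mass at least $1-\varphi-2\delta$ under $\pi$.
Thus $\limsup_jd_\pi(L_j^m,L^m)\le2\varphi+4\delta$. The same holds for $m=1$, using
$L_j\ge L_j^\circ$.

Let $\Lambda_j$ redistribute the mass of each product cell $A\times A'$ according to
$\lambda_A\times\lambda_{A'}$. This map contracts total variation, and
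$\Lambda_j\widehat J_m\to\widehat J_m$ by martingale convergence. The measures
$\Lambda_j(\pi\otimes L_j^m)$, $m\ge1$, are the lag-$m$ laws of one histogram pair. The
values of $\Phi$ at these pairs therefore have limit superior at most $3\varphi+4\delta$.
Since $\Phi$ is continuous in $(p,S)$, restricting to $\mathcal H$ loses nothing.
\end{proof}

We now prove the theorem. By Theorem~\ref{thm:forecast},
\[
 \Psi:=\max_{M\le H}\frac1M\sum_{m=1}^M\norm{\widehat J_m-\mu\otimes K^m}
 \le\Delta+\sum_{m=1}^H\frac{V_m}m,
\]
so $\E\Psi\lesssim\rr+R\sqrt{H/n}$. Lemma~\ref{lem:smooth} gives
$\E\Delta'\lesssim\eta+\sqrt{RH/n}$. Lemmas~\ref{lem:complete} and \ref{lem:hist} give
$\Phi(\widehat\pi,\widehat L)\le3(\Psi+\Delta')+1/n$. Hence, for all $M\le H$,
\[
 \frac1M\sum_{m=1}^M\norm{\widehat\pi\otimes\widehat L^m-\mu\otimes K^m}
 \le\Theta:=4\Psi+3\Delta'+\frac1n .
\]
Taking $M=1$ and first marginals gives $\norm{\widehat\pi-\mu}\le\Theta$. The numbers
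$D_m=d_{\widehat\pi}(\widehat L^m,K^m)$ therefore satisfy
$M^{-1}\sum_{m\le M}D_m\le2\Theta$. Averaging $D_m\le D_k+D_{m-k}$ over $1\le k\le m$ gives
$D_m\le4\Theta$ for every $m\le H$. Finally, row errors lie in $[0,2]$, so
\begin{equation}\label{eq:change}
 |d_\alpha(L,L')-d_{\alpha'}(L,L')|\le\norm{\alpha-\alpha'}
\end{equation}
for probability measures $\alpha,\alpha'$ and Markov kernels $L,L'$. Thus
$d_\mu(\widehat L^m,K^m)\le5\Theta$. Taking expectations proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:transfer}}\label{app:transfer}

Part (i) follows by integrating the row errors against $\xi$ and averaging over time. By
\eqref{eq:change}, $D_m=d_{\widehat\pi}(\widehat L^m,K^m)\le\Xi$ for $m\le H$.

For (ii), first replace $\mu$ by $\widehat\pi$. Then replace $K$ by $\widehat L$ on one gap
at a time, from left to right. The state at the start of the current gap has law
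$\widehat\pi$, so each replacement costs at most $\Xi$.

For (iii), condition \eqref{eq:mix} implies that $K^H$ contracts signed measures of total
mass zero by the factor $1/2$. Thus \eqref{eq:telescope} gives $D_{m+H}\le D_H+D_m/2$, and
so $\sup_mD_m\le2\Xi$. Since $\norm{\widehat\pi-\widehat\pi K^m}\le D_m$ and
$\widehat\pi K^m\to\pi_K$, we obtain $\norm{\widehat\pi-\pi_K}\le2\Xi$. Now apply
\eqref{eq:change}. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

\step{Upper bounds.}
The identity $Q^m-K^m=\sum_{j<m}K^j(Q-K)Q^{m-1-j}$ shows that $F_m=Q^m$ has risk at most
$H\eps$. This holds for both losses, since $\E\mu=\lambda=\lambda K$. The bound
$\eps+R\sqrt{H/n}$ for $d_\mu$ is Theorem~\ref{thm:main} with $\nu=R\lambda$. For
$d_\lambda$ it follows from Corollary~\ref{cor:transfer}(iii) at horizon $2H$, and it is
trivial if $2H>n$.

We use three families for the lower bounds. In each, $K(x)\ge\frac3{8H}\lambda$ for all
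$x$. As $(1-\frac3{8H})^{2H}<1/2$, the mixing condition holds.

\step{Family 1: The term $\eps$, in both designs.}
Divide $[0,1]$ into $J$ equal intervals. For $u\in\{\pm1\}^J$, let $a_u$ equal $u_i$ on the
left half of the $i$th interval and $-u_i$ on its right half. Fix a mean-zero function $a$
with values $\pm1$. Take $Q(x)=\lambda$ and
\[
 k_u(y\mid x)=1+\tfrac\eps2a(x)a_u(y).
\]
Put the uniform prior on $u$. The likelihood involves at most $n$ signs, and the others
remain uniform given the data. For every $x$, the posterior expected error of $F_1(x)$ is
therefore at least $(\eps/2)(1-n/J)$. Since $\mu\ge\lambda/2$, taking $J=2n$ gives risk at
least $\eps/8$ for both losses.

\step{Family 2: Independent pairs.}
Let $C=[0,\eps/2]$ and $\theta=1/(2H)$. Define $a_u$ as above using $J$ equal intervals of
$C$, and set it to zero outside $C$. Let $a_0$ vanish on $C$ and equal $+1$ and $-1$ on the
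two halves of its complement. Put
\[
 q(y\mid x)=1+(1-\theta)a_0(x)a_0(y),\qquad
 k_u^\pm(y\mid x)=1+(1-\theta)(a_0\pm a_u)(x)\,(a_0+a_u)(y).
\]
The kernels $K_u^\pm$ belong to $\mathcal C(Q,\eps,2)$. On $C^c\times C^c$ their $H$-step
densities are
\[
 1+(1-\theta)^Hs_\pm^{H-1}a_0(x)a_0(y),\qquad s_+=1,\quad s_-=1-\eps .
\]
These restrictions do not depend on $u$. For $H\ge2$ their $L^1$ distance is at least
$\frac18(1-(1-\eps)^{H-1})\gtrsim\min\{1,H\eps\}$.

Average the likelihood $\prod_ik_u^\pm(y_i\mid x_i)$ over uniform $u$. If no two of the
$2n$ points lie in the same small interval, the values of $a_u$ at the points in $C$ are
independent symmetric signs. The average is then $\prod_iq(y_i\mid x_i)$ under both
hypotheses. The exceptional set has measure tending to zero as $J\to\infty$, and the
likelihoods are at most $2^n$. The distance between the two mixtures thus tends to zero.
Le Cam's two-point argument gives $\mathfrak M^{\rm pair}\gtrsim\min\{1,H\eps\}$. For
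$H=1$, use Family 1.

\step{Family 3: Trajectories.}
Let $r\ge2$ be even, $1\le h\le H$, $\theta=1/(2h)$, and $0<a\le1/4$. For a sign matrix
$\varsigma\in\{\pm1\}^{(r/2)\times(r/2)}$, let $E_\varsigma$ be the $r\times r$ matrix with
blocks
\[
 \frac{a\,\varsigma_{ij}}r\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Let $U$ have all entries $1/r$, and put $S_\varsigma=(1-\theta)I+\theta(U+E_\varsigma)$.
Let $K_\varsigma$ be the corresponding histogram kernel on $r$ equal intervals, and let $Q$
be the one with $a=0$. Then $\lambda K_\varsigma=\lambda$, $K_\varsigma(x)\le r\lambda$,
and $d_\lambda(Q,K_\varsigma)=a/(2h)$.

Let $b_j$ be the binomial$(h,\theta)$ probabilities, so $b_1\ge1/4$ and $\sum_jjb_j=1/2$.
Since $UE_\varsigma=E_\varsigma U=0$,
\[
 S_\varsigma^h=b_0I+(1-b_0)U+\sum_{j\ge1}b_jE_\varsigma^j .
\]
Write $|E|=r^{-1}\sum_{i,i'}|E_{ii'}|$. The absolute row and column sums of $E_\varsigma$
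equal $a$, so $|E_\varsigma^j-E_{\varsigma'}^j|\le ja^{j-1}|E_\varsigma-E_{\varsigma'}|$.
If $\mathrm{ham}$ denotes the fraction of differing signs, it follows that
\begin{equation}\label{eq:sep}
 d_\lambda(K_\varsigma^h,K_{\varsigma'}^h)
 \ge\Bigl(\frac14-\frac a2\Bigr)|E_\varsigma-E_{\varsigma'}|
 \ge\frac a4\,\mathrm{ham}(\varsigma,\varsigma').
\end{equation}
Corresponding rows differ by at most $2a$. Hence \eqref{eq:sep} also holds for the
pseudometric $d'(F,F')=\int\min\{2a,\norm{F(x)-F'(x)}\}\,\lambda(\dd x)\le d_\lambda(F,F')$.

If $\varsigma$ and $\varsigma'$ differ in one sign, the chain rule and the $\chi^2$ bound
show that the Kullback--Leibler divergence between the trajectory laws is at most
\[
 n\cdot\frac4r\cdot\frac{(2\theta a/r)^2}{3\theta/(4r)}\le\frac{11na^2}{hr^2}.
\]
For $a\le(r/5)\sqrt{h/n}$ this is below $1/2$. By Pinsker's inequality, any estimate of a
given sign then errs with probability at least $1/4$ under the uniform prior. Estimate
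$\varsigma$ by the member of the family whose $h$-step kernel is closest to $F_h$ in $d'$.
The triangle inequality and \eqref{eq:sep} give $\E d'(F_h,K_\varsigma^h)\ge a/32$.

To pass to $d_\mu$, note that $S_\varsigma$ contracts mean-zero vectors in $\ell^2$ by the
factor $1-3\theta/4$. Each cell frequency therefore has variance at most $16h/(3rn)$, and
$\E\norm{\mu-\lambda}\le3\sqrt{rh/n}$. Also $d_\mu\ge d'-a\norm{\mu-\lambda}$. Thus the
risk for both losses is at least $a/64$ provided $rh/n\le c_1:=192^{-2}$.

If $H\le4/c_1$, Family 1 already gives the required bound. Otherwise take
$h=\lfloor c_1H/4\rfloor$, let $r$ be the largest even integer not exceeding
$\min\{R,\sqrt{c_1n/h}\}$, and set
\[
 a=\min\Bigl\{\frac14,\ 2h\eps,\ \frac r5\sqrt{\frac hn}\Bigr\}
 \gtrsim\min\Bigl\{1,\ H\eps,\ R\sqrt{\frac Hn}\Bigr\}.
\]
Here $r\ge2$ because $R\ge2$ and $H\le n$, and all the constraints above hold. Combining
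this with Family 1 completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:holder}}\label{app:holder}

\step{Part (i).}
Let $\mathcal G$ consist of the functions $\operatorname{sign}(l-l')$, where $l$ and $l'$
are densities of members of $\K$. For any Markov kernel $L$, put
\[
 \mathcal T(L)=\max_{g\in\mathcal G}\Bigl|\frac1n\sum_{t<n-1}
 \Bigl(g(X_t,X_{t+1})-\int g(X_t,y)L(X_t,\dd y)\Bigr)\Bigr|,
\]
and let $\widehat K$ minimize $\mathcal T$ over $\K$. For every $L\in\K$,
\[
 d_\rho(\widehat K,L)\le\mathcal T(\widehat K)+\mathcal T(L)+\frac2n
 \le2\mathcal T(K)+2d_\rho(L,K)+\frac2n .
\]
The sums defining $\mathcal T(K)$ are martingales with bounded increments. The
Azuma--Hoeffding inequality gives $\E\mathcal T(K)\lesssim\sqrt{\log(2|\K|)/n}$. Hence
\[
 \eps\le3\,\E\min_{L\in\K}d_\rho(L,K)+O\bigl(\sqrt{\log(2|\K|)/n}\bigr).
\]
Apply Theorem~\ref{thm:main}. We may assume $\log|\K|\le n$, since otherwise the claim is
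trivial.

\step{Part (ii).}
Constants now depend on $(\beta,d,A)$. The class $\K_\beta(A)$ has a $\delta$-net in the
supremum norm, contained in the class, with log-cardinality $O(\delta^{-2d/\beta})$
\citep{kolmogorov1959}. Apply part (i) with $\delta=n^{-\beta/(2\beta+2d)}$ and
$\nu=A\lambda$ to obtain the upper bound.

For the first term of the lower bound, fix a nonzero mean-zero
$\phi\in C_c^\infty((0,1)^d)$. Let $\phi_i(x)=\phi(Jx-i)$ for $i\in\{0,\dots,J-1\}^d$, with
$J=\lceil n^{1/(2\beta+2d)}\rceil$, and consider
\[
 k_\varsigma(y\mid x)=1+\omega J^{-\beta}\sum_{i,j}\varsigma_{ij}\phi_i(x)\phi_j(y),
 \qquad\varsigma_{ij}=\pm1 .
\]
For $A\ge2$ and a small constant $\omega$, these densities lie in the class, are at least
$1/2$, and preserve $\lambda$. Start from $\lambda$. Changing one sign gives a trajectory
divergence $O(n\omega^2J^{-2\beta-2d})$, which is at most $1/2$ for small $\omega$. Also
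$d_\lambda(K_\varsigma,K_{\varsigma'})\asymp J^{-\beta}\,\mathrm{ham}(\varsigma,\varsigma')$.
Since $\mu\ge\lambda/2$, the testing argument of Family 3 gives risk $\gtrsim J^{-\beta}$
at $m=1$.

This dominates $\sqrt{H/n}$ up to a constant when $H\le4/c_1$. Otherwise, choose smooth
probability densities $\psi_1,\psi_2$ with disjoint supports, and a smooth partition of
unity $\chi_1,\chi_2$ with $\chi_i=1$ on the support of $\psi_i$. With $S_\varsigma$ from
Family 3 and $r=2$, take
\[
 k_\varsigma(y\mid x)=\sum_{i,j}\chi_i(x)(S_\varsigma)_{ij}\psi_j(y).
\]
The H\"older norms are bounded by a constant $A_0(\beta,d)\ge2$. Start from the density
$(\psi_1+\psi_2)/2$. The argument of Family 3 applies unchanged, with this law in place of
$\lambda$. Taking $h=\lfloor c_1H/4\rfloor$ and $a=(2/5)\sqrt{h/n}$ gives risk
$\gtrsim\sqrt{H/n}$. \qed

\end{document}
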